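\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newcommand{\e}{\varepsilon}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newtheorem{Th}{Theorem}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Cor}{Corollary}[section]

\begin{document}

\title{On the Local Power of the Symmetrized Pearson Test in
Autoregression with Outliers: a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}

A stationary AR($p$) sequence with unknown mean is observed with outliers of
intensity $\gamma n^{-1/2}$ and arbitrary distribution. Its innovations follow
a normal law mixed, with weight $\rho n^{-1/2}$, with a distribution $H$.
A theorem of M.~V.~Boldin says that the symmetrized Pearson statistic for
normality is then asymptotically noncentral chi-square, uniformly in bounded
$\rho$ and $\gamma$, for any $n^{1/2}$-consistent estimators of the
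autoregression. We give a short self-contained proof. One identity splits the
residual empirical distribution function into a Gaussian part without outliers
and several sums with $O_P(n^{1/2})$ nonzero terms each. For these sums
Chebyshev's inequality is enough, and it gives the shift due to the alternative
and the shift due to the outliers at once. The proof covers every order $p$.
Symmetry and smoothness of $H$ are not needed: continuity at the cell
boundaries suffices.

{\bf Key words:} autoregression, outliers, residual empirical distribution
function, chi-square test, normality, local alternatives, coupling.

{\bf 2010 Mathematics Subject Classification:} Primary 62G10; secondary 62M10,
62G30, 62G35.

\section{Introduction}

Let $\{v_t\}$ be the stationary solution of
\begin{equation}\label{ar}
v_t=\beta_1v_{t-1}+\dots+\beta_pv_{t-p}+\nu+\e_t,\qquad t\in\mathbb Z.
\end{equation}
The innovations $\e_t$ are independent and identically distributed (i.i.d.),
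with distribution function (d.f.) $G$, mean zero and finite positive variance.
None of $G$, $\nu$ and $\bm\beta=(\beta_1,\dots,\beta_p)^T$ is known. The
characteristic roots of \eqref{ar} lie inside the unit circle. The data are
\begin{equation}\label{obs}
y_t=v_t+z_t\xi_t,\qquad t=1-p,\dots,n.
\end{equation}
Here the $z_t$ are i.i.d.\ Bernoulli variables with parameter
$\gamma_n=\min(1,\gamma n^{-1/2})$, $\gamma\ge0$, and the outliers $\xi_t$ are
i.i.d.\ with an arbitrary law $\Pi$. The sequences $\{v_t\}$, $\{z_t\}$,
$\{\xi_t\}$ are independent. This is the contamination scheme of Martin and
Yohai \cite{MY} with vanishing intensity.

Write $\Phi$ and $\varphi$ for the standard normal d.f.\ and density. The
hypothesis $\bm H_\Phi\colon G\in\{\Phi(x/\theta),\ \theta>0\}$ is tested
against the local alternatives
\begin{equation}\label{alt}
\bm H_{1n}(\rho)\colon\quad G=(1-\rho_n)G_0+\rho_nH,\qquad
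G_0(x)=\Phi(x/\theta_0),
\end{equation}
where $H$ is a d.f.\ and $\rho_n=\min(1,\rho n^{-1/2})$, $\rho\ge0$. The value
$\rho=0$ gives the hypothesis.

Pearson type tests for the case $\nu=0$ were studied in \cite{BP,B19,B20}. For
unknown $\nu$, Boldin introduced a symmetrized statistic in \cite{Bnull} and
gave its limit law under \eqref{alt} in \cite[Theorem 2.2]{B}; see also the
later article \cite{B23}. Our aim is a simple and complete proof of that theorem.

The derivation in \cite{B} starts from an expansion of the residual empirical
d.f.\ (r.e.d.f.) announced in \cite{Balt}. It refers to \cite{B20} for the limit
law of the cell frequencies under \eqref{alt} and for the final chi-square
argument. The closest work to ours, and the one with which we compare, is the
proof of the expansion in \cite{B21}, written out for $p=1$ and $\rho=1$. There
the outliers and the mixture are both kept inside a process indexed by the
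estimation errors. The martingale part of this process is approximated on a
grid that grows with $n$. Its compensator is expanded about a point displaced
by the outliers, using two derivatives of $H$. For the error of the grid
approximation and for the value of the outlier shift, \cite{B21} refers to
\cite{BP,B19}.

We separate the rare events first, by the identity \eqref{key} below. Only
$O_P(n^{1/2})$ residuals contain an outlier or have their innovation drawn from
$H$. On the scale $n^{1/2}$ they obey a law of large numbers, and small errors
in the residuals do not affect such a law. So these residuals need no
martingale, grid or derivative, and one lemma gives both shifts. What remains
is a sum with Gaussian innovations and no outliers, for which a fixed finite
net is enough. The central limit theorem is applied only to one i.i.d.\ sequence
that does not depend on $n$, $\rho$ or $\gamma$.

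The test and the formulas for the shifts and the noncentrality are Boldin's.
The separate tools are also known. Representing a mixture by a Bernoulli
variable is standard, and conditioning on the values of the $z_t$ is used in
\cite{B21} to bound expectations. Lemma~\ref{L1} is a simple case of the
martingale and monotonicity argument of \cite{B82,Koul}. Section~4 is the
delta-method proof of the Pearson--Fisher theorem, cf.\ \cite{Birch}. What we
add is the decomposition that makes these tools sufficient. No result of the
papers just cited is used in the proofs.

The statements are in Section~2 and the proofs in Sections~3 and~4.

\section{Main results}

\subsection{Stochastic expansion of the r.e.d.f.}

Throughout, $\bm H_{1n}(\rho)$ holds, and $\bm\beta,\nu,\theta_0,H,\Pi$ and two
finite numbers $R,\Gamma\ge0$ are fixed. \emph{All limits as $n\to\infty$, and
the symbols $O$, $O_P$, $o_P$, are uniform in $\rho\le R$, $\gamma\le\Gamma$.}
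We take $n\ge\max(R,\Gamma)^2$, so that $\rho_n=\rho n^{-1/2}$ and
$\gamma_n=\gamma n^{-1/2}$. Sums over $t$ run from $1$ to $n$, $I(\cdot)$ is an
indicator, and $|\cdot|$ is the Euclidean norm.

Let $\mu=\nu/(1-\beta_1-\dots-\beta_p)$. Let $\hat\mu_n$ and
$\hat{\bm\beta}_n=(\hat\beta_{1n},\dots,\hat\beta_{pn})^T$ be estimators of
$\mu$ and $\bm\beta$. We keep two of the assumptions of \cite{B}.

\medskip
{\bf Condition (A).} $H$ has mean zero and finite variance.

{\bf Condition (B).} $n^{1/2}(\hat\mu_n-\mu)=O_P(1)$ and
$n^{1/2}(\hat{\bm\beta}_n-\bm\beta)=O_P(1)$.
\medskip

The residuals and the r.e.d.f.\ are
\[
\hat\e_t=y_t-\hat\mu_n-\sum_{j=1}^p\hat\beta_{jn}(y_{t-j}-\hat\mu_n),\qquad
\hat G_n(x)=n^{-1}\sum_tI(\hat\e_t\le x).
\]
Without changing the joint law of the innovations and the data, we may assume
that
\begin{equation}\label{coupling}
\e_t=(1-w_t)e_t+w_t\eta_t .
\end{equation}
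Here $e_t$ has d.f.\ $G_0$, $\eta_t$ has d.f.\ $H$, $w_t$ is Bernoulli with
parameter $\rho_n$, and all the variables $e_t,\eta_t,w_t,z_t,\xi_t$,
$t\in\mathbb Z$, are independent. Let $G_n$ be the empirical d.f.\ of
$\e_1,\dots,\e_n$, and $G_n^0$ that of the Gaussian sample $e_1,\dots,e_n$. Put
$g_0=G_0'$, $\beta_0=\hat\beta_{0n}=-1$, and
\[
\hat\delta_n=1-\sum_{j=1}^p\hat\beta_{jn},\qquad
\Delta_0(x,\Pi)=\sum_{j=0}^p\,[\E G_0(x+\beta_j\xi_1)-G_0(x)].
\]

\begin{Th}\label{T1}
Let Conditions (A) and (B) hold, and let $H$ be continuous at $x$. Then
\begin{equation}\label{exp}
\begin{split}
n^{1/2}[\hat G_n(x)-G_n^0(x)]={}&g_0(x)\hat\delta_nn^{1/2}(\hat\mu_n-\mu)\\
&+\rho[H(x)-G_0(x)]+\gamma\Delta_0(x,\Pi)+o_P(1).
\end{split}
\end{equation}
The expansion remains true if $G_n^0$ is replaced by $G_n$ and the term
$\rho[H(x)-G_0(x)]$ is deleted.
\end{Th}

The second assertion contains Theorem 2.1 of \cite{B}.

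\subsection{The symmetrized chi-square test for $\bm H_\Phi$}

Fix $m>2$ and points $0=x_0<x_1<\dots<x_m=\infty$. The cells
\[
B_j=(-x_j,-x_{j-1}]\cup(x_{j-1},x_j],\qquad j=1,\dots,m,
\]
partition the real line. Denote the increment of a function $F$ over $B_j$ by
\[
F[B_j]=\{F(x_j)-F(-x_j)\}-\{F(x_{j-1})-F(-x_{j-1})\},
\]
where values at $\pm\infty$ are limits. Let $\hat\nu_j=n\hat G_n[B_j]$ be the
number of residuals in $B_j$, and let
$p_j(\theta)=2[\Phi(x_j/\theta)-\Phi(x_{j-1}/\theta)]$. The symmetrized Pearson
statistic is
\[
\hat\chi_n^2=\sum_{j=1}^m
\frac{(\hat\nu_j-np_j(\hat\theta_n))^2}{np_j(\hat\theta_n)},
\]
where $\hat\theta_n>0$ solves
\begin{equation}\label{score}
\sum_{j=1}^m\hat\nu_j\,p_j'(\theta)/p_j(\theta)=0 .
\end{equation}
In \cite{B} an $n^{1/2}$-consistent root is chosen. In fact there is no choice
to make. We show in Section~4 that \eqref{score} has at most one root, that the
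root exists with probability tending to one, and that it is
$n^{1/2}$-consistent. If there is no root, $\hat\theta_n$ may be defined
arbitrarily.

Let $\hat{\bm\nu}$, $\bm\nu^0$, $\bm p_0$, $\bm p_0'$, $\bm p_H$,
$\bm\delta(\Pi)$ be the column vectors whose $j$-th coordinates are,
respectively,
\[
\hat\nu_j,\quad nG_n^0[B_j],\quad p_j(\theta_0),\quad p_j'(\theta_0),\quad
H[B_j],\quad \Delta_0(\cdot,\Pi)[B_j].
\]
With $\bm E_m$ the identity matrix, put
\begin{gather*}
\bm P_0=\operatorname{diag}\{p_1(\theta_0),\dots,p_m(\theta_0)\},\qquad
\bm b_0=\bm P_0^{-1/2}\bm p_0',\qquad \bm\alpha_0=\bm b_0/|\bm b_0|,\\
\bm Q=(\bm E_m-\bm\alpha_0\bm\alpha_0^T)\bm P_0^{-1/2}.
\end{gather*}
Note that $\bm b_0\ne\bm0$, because $p_1'(\theta_0)<0$.

\medskip
{\bf Condition (C).} $H$ is continuous at $\pm x_1,\dots,\pm x_{m-1}$.
\medskip

For $1\le j<m$, subtract \eqref{exp} at $-x_j$ from \eqref{exp} at $x_j$. The
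term with $\hat\mu_n$ cancels, since $g_0$ is even. For $j=0$ and $j=m$ the
corresponding differences vanish identically. This proves the following.

\begin{Cor}\label{C1}
Under Conditions (A)--(C),
\[
n^{-1/2}(\hat{\bm\nu}-\bm\nu^0)
=\rho(\bm p_H-\bm p_0)+\gamma\bm\delta(\Pi)+o_P(1).
\]
\end{Cor}

Let $F_k(x,\lambda^2)$ be the chi-square d.f.\ with $k$ degrees of freedom and
noncentrality $\lambda^2$. The main theorem is the following.

\begin{Th}\label{T2}
Under Conditions (A)--(C), as $n\to\infty$,
\begin{equation}\label{main}
\sup_{x\in\mathbb R,\ \rho\le R,\ \gamma\le\Gamma}
\bigl|\Prob(\hat\chi_n^2\le x)
-F_{m-2}(x,\hat\lambda^2(\rho,\gamma,\Pi))\bigr|\to0,
\end{equation}
where
\[
\hat\lambda^2(\rho,\gamma,\Pi)
=\bigl|\bm Q[\rho(\bm p_H-\bm p_0)+\gamma\bm\delta(\Pi)]\bigr|^2 .
\]
\end{Th}

In \cite{B}, $H$ is assumed to be symmetric and to have a bounded second
derivative. Then (C) holds and $H[B_j]=2(H(x_j)-H(x_{j-1}))$, so that
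\eqref{main} is exactly Theorem 2.2 of \cite{B}.

The robustness of the test follows as in \cite{B}. Reject $\bm H_\Phi$ when
$\hat\chi^2_n$ exceeds the $(1-\alpha)$-quantile $c_\alpha$ of
$F_{m-2}(\cdot,0)$. By \eqref{main}, the power tends uniformly to
$W(\rho,\gamma,\Pi)=1-F_{m-2}(c_\alpha,\hat\lambda^2(\rho,\gamma,\Pi))$.
Shifting a standard normal vector by $\bm a$ changes any probability by at most
$|\bm a|/\sqrt{2\pi}$. Also $|\bm\delta(\Pi)|\le\sqrt2\,(p+1)$, since
$\bm\delta(\Pi)$ is a sum of $p+1$ differences of probability vectors. Hence
\[
\sup_{\Pi,\ \rho\ge0}|W(\rho,\gamma,\Pi)-W(\rho,0,\Pi)|
\le\frac{(p+1)\,\gamma}{\sqrt{\pi\min_jp_j(\theta_0)}}\to0,\qquad\gamma\to0.
\]

\section{Proof of Theorem \ref{T1}}

Put $u_t=v_t-\mu$ and
\begin{gather*}
\bm U_t=(1,u_{t-1},\dots,u_{t-p})^T,\qquad
d_t=n^{-1/2}\hat{\bm\tau}^T\bm U_t,\\
\hat{\bm\tau}=n^{1/2}\bigl(\hat\delta_n(\hat\mu_n-\mu),\,
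\hat\beta_{1n}-\beta_1,\dots,\hat\beta_{pn}-\beta_p\bigr)^T .
\end{gather*}
Then $\hat{\bm\tau}=O_P(1)$ by (B). Substituting \eqref{ar} and \eqref{obs} in
the definition of the residuals gives
\begin{equation}\label{res}
\hat\e_t=\e_t-d_t-\sum_{j=0}^p\hat\beta_{jn}z_{t-j}\xi_{t-j}.
\end{equation}
The stationary solution has the form $u_t=\sum_{k\ge0}\psi_k\e_{t-k}$, where
the $\psi_k$ depend only on $\bm\beta$ and $\sum|\psi_k|<\infty$. By (A), the
$\e_t$ are centred and have bounded variance. Minkowski's inequality therefore
yields
\begin{equation}\label{mom}
\E|\bm U_t|^2=O(1),\qquad \E\Bigl(n^{-1}\sum_tu_{t-j}\Bigr)^2=O(n^{-1}).
\end{equation}

The first lemma treats the Gaussian part.

\begin{Lem}\label{L1}
We have
\[
n^{-1/2}\sum_t[I(e_t\le x+d_t)-I(e_t\le x)]
=g_0(x)\hat\delta_nn^{1/2}(\hat\mu_n-\mu)+o_P(1).
\]
\end{Lem}

\begin{proof}
For a sequence $a=(a_t)$ put $D_t(a)=I(e_t\le x+n^{-1/2}a_t)-I(e_t\le x)$ and
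\[
L(a)=n^{-1/2}\sum_tD_t(a)-g_0(x)\,n^{-1}\sum_ta_t .
\]
Let $\hat a_t=\hat{\bm\tau}^T\bm U_t$. By \eqref{mom},
$n^{-1}\sum_t\hat a_t=\hat\delta_nn^{1/2}(\hat\mu_n-\mu)+o_P(1)$. So we must
show that $L(\hat a)=o_P(1)$.

Let $\mathcal F_t=\sigma\{e_s,\eta_s,w_s\colon s\le t\}$. Suppose first that
$a_t$ is $\mathcal F_{t-1}$-measurable and $\max_t\E a_t^2=O(1)$. Since $g_0$
and $g_0'$ are bounded,
\begin{align*}
\E(D_t\mid\mathcal F_{t-1})&=G_0(x+n^{-1/2}a_t)-G_0(x)
=n^{-1/2}g_0(x)a_t+O(a_t^2/n),\\
\E D_t^2&=\E|G_0(x+n^{-1/2}a_t)-G_0(x)|=O(n^{-1/2}).
\end{align*}
The martingale differences $D_t-\E(D_t\mid\mathcal F_{t-1})$ are uncorrelated,
whence
\begin{equation}\label{pred}
\E|L(a)|\le\Bigl(n^{-1}\sum_t\E D_t^2\Bigr)^{1/2}+O(n^{-1/2})=O(n^{-1/4}).
\end{equation}

Now fix $M,r>0$ and a finite $r$-net $T$ of the ball $|\bm\tau|\le M$ in
$\mathbb R^{p+1}$. The bound \eqref{pred} applies to each of the sequences
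$a_t^\pm(\bm\tau)=\bm\tau^T\bm U_t\pm r|\bm U_t|$, $\bm\tau\in T$. If
$|\hat{\bm\tau}|\le M$, then some $\bm\tau\in T$ satisfies
$a_t^-(\bm\tau)\le\hat a_t\le a_t^+(\bm\tau)$ for all $t$. As $D_t$ is
nondecreasing in $a_t$, we then have
\[
|L(\hat a)|\le\max_{\bm\tau\in T,\,\pm}|L(a^\pm(\bm\tau))|
+2r\,g_0(x)\,n^{-1}\sum_t|\bm U_t| .
\]
The right side has expectation $O(n^{-1/4})+2rg_0(x)\E|\bm U_1|$. Since $r$ is
arbitrary, $L(\hat a)I(|\hat{\bm\tau}|\le M)=o_P(1)$ for every $M$. It remains
to use $\hat{\bm\tau}=O_P(1)$.
\end{proof}

The second lemma treats the rare terms. Put
$Y_t=|\bm U_t|+\sum_{j=0}^p|\xi_{t-j}|$.

\begin{Lem}\label{L2}
Fix $0\le j\le p$. Let either $s_t=w_t$, $c=\rho$, or $s_t=z_{t-j}$,
$c=\gamma$. Let $X_t$ be one of the sequences $e_t$, $\eta_t$,
$e_t-\beta_j\xi_{t-j}$, and let $F$ be the d.f.\ of $X_1$. Then, for any random
variables $h_t$ with $|h_t|\le n^{-1/2}|\hat{\bm\tau}|\,Y_t$,
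\begin{equation}\label{rare}
n^{-1/2}\sum_ts_tI(X_t\le x+h_t)=cF(x)+o_P(1).
\end{equation}
\end{Lem}

\begin{proof}
The pairs $(s_t,X_t)$ are i.i.d. Moreover $s_t$ is independent of $(X_t,Y_t)$,
because $\bm U_t$ involves only innovations before time $t$. The function
$F(y)$ is $G_0(y)$, $H(y)$ or $\E G_0(y+\beta_j\xi_1)$. It does not depend on
$n,\rho,\gamma$ and is continuous at $x$.

For nonrandom $y$, the sum $N(y)=n^{-1/2}\sum_ts_tI(X_t\le y)$ has mean $cF(y)$
and variance at most $cn^{-1/2}$. By Chebyshev's inequality,
\[
N(x\pm n^{-1/6})=cF(x)+o_P(1).
\]
The sum $V=n^{-1/2}\sum_ts_tI(Y_t>n^{1/6})$ has mean $c\,\Prob(Y_1>n^{1/6})$,
which tends to zero by \eqref{mom} and because $\Pi$ is fixed. With probability
tending to one, $|\hat{\bm\tau}|\le n^{1/6}$. On this event $|h_t|\le n^{-1/6}$
whenever $Y_t\le n^{1/6}$, so the left side of \eqref{rare} lies between
$N(x-n^{-1/6})-V$ and $N(x+n^{-1/6})+V$.
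\end{proof}

We now prove the theorem. Put
\[
J_t=I(e_t\le x+d_t),\qquad h_{tj}=d_t+(\hat\beta_{jn}-\beta_j)\xi_{t-j}.
\]
If at most one of the $p+2$ variables $w_t,z_t,\dots,z_{t-p}$ equals $1$, then
\eqref{coupling} and \eqref{res} give
\begin{equation}\label{key}
\begin{split}
I(\hat\e_t\le x)=J_t&+w_t\,[I(\eta_t\le x+d_t)-J_t]\\
&+\sum_{j=0}^pz_{t-j}\,[I(e_t-\beta_j\xi_{t-j}\le x+h_{tj})-J_t].
\end{split}
\end{equation}
The expected number of the other indices $t\le n$ is at most
$\binom{p+2}{2}\max(R,\Gamma)^2$, and for each of them the two sides of
\eqref{key} differ by at most $p+3$. We may thus sum \eqref{key} over all $t$
and divide by $n^{1/2}$, with an error $O_P(n^{-1/2})$.

By Lemma~\ref{L1}, the first term on the right contributes
\[
n^{1/2}G_n^0(x)+g_0(x)\hat\delta_nn^{1/2}(\hat\mu_n-\mu)+o_P(1).
\]
Both $|d_t|$ and $|h_{tj}|$ are at most $n^{-1/2}|\hat{\bm\tau}|Y_t$, so
Lemma~\ref{L2} applies to every indicator in the square brackets. Up to
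$o_P(1)$, the term with $w_t$ contributes $\rho[H(x)-G_0(x)]$, and the term with
$z_{t-j}$ contributes $\gamma[\E G_0(x+\beta_j\xi_1)-G_0(x)]$. This is
\eqref{exp}.

The second assertion follows from Lemma~\ref{L2} with $h_t=0$:
\begin{align*}
n^{1/2}[G_n(x)-G_n^0(x)]&=n^{-1/2}\sum_tw_t[I(\eta_t\le x)-I(e_t\le x)]\\
&=\rho[H(x)-G_0(x)]+o_P(1).
\end{align*}
This completes the proof of Theorem~\ref{T1}.

\medskip
{\bf Remark 3.1.} Of $G_0$ we have used only its zero mean, its finite variance
and its two bounded derivatives. The same proof therefore gives the expansions
of \cite{B21} for non-Gaussian $G_0$, for every $p$.

\section{Proof of Theorem \ref{T2}}

{\bf The estimator.} Equation \eqref{score} reads
$\ell(\hat{\bm\nu}/n,\theta)=0$, where
$\ell(\bm q,\theta)=\sum_jq_jp_j'(\theta)/p_j(\theta)$. Uniqueness of the root
is a known feature of grouped normal data (cf.\ \cite{Bur}), and here it can be
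seen directly. Differentiation gives
$\theta p_j'(\theta)=2\int_{x_{j-1}/\theta}^{x_j/\theta}(y^2-1)\varphi(y)\,dy$.
So for a probability vector $\bm q$ and a standard normal variable $\zeta$,
\[
\theta\,\ell(\bm q,\theta)
=\sum_{j=1}^mq_j\,\E(\zeta^2\mid x_{j-1}/\theta<\zeta\le x_j/\theta)-1 .
\]
The conditional mean of $\zeta^2$ on an interval of the positive half-line
increases strictly with each finite endpoint. Hence $\theta\ell(\bm q,\theta)$
decreases strictly in $\theta$, and there is at most one root.

From $\sum_jp_j(\theta)\equiv1$ we get $\ell(\bm p_0,\theta_0)=0$ and
$\partial_\theta\ell(\bm p_0,\theta_0)=-|\bm b_0|^2\ne0$. By the implicit
function theorem there is a smooth root $\theta(\bm q)$ for $\bm q$ near
$\bm p_0$ in $\mathbb R^m$, with
\begin{equation}\label{grad}
\theta(\bm p_0)=\theta_0,\qquad
\nabla\theta(\bm p_0)=\bm P_0^{-1/2}\bm b_0/|\bm b_0|^2 .
\end{equation}
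The vector $\bm Z_n=n^{1/2}(\bm\nu^0/n-\bm p_0)$ is built from $e_1,\dots,e_n$
alone, so its law does not depend on $\rho$ or $\gamma$. By the central limit
theorem it converges in law to
$\bm Z\sim\bm N(\bm0,\bm P_0-\bm p_0\bm p_0^T)$. Corollary~\ref{C1} says that
\begin{equation}\label{freq}
n^{1/2}(\hat{\bm\nu}/n-\bm p_0)=\bm Z_n+\bm s+o_P(1),\qquad
\bm s:=\rho(\bm p_H-\bm p_0)+\gamma\bm\delta(\Pi).
\end{equation}
In particular the left side is $O_P(1)$. Thus
$\hat\theta_n=\theta(\hat{\bm\nu}/n)$ with probability tending to one, and
$\hat\theta_n$ is $n^{1/2}$-consistent.

\medskip
{\bf Linearization.} On the same event
$\hat\chi_n^2=|n^{1/2}\bm\Psi(\hat{\bm\nu}/n)|^2$, where
\[
\Psi_j(\bm q)=\frac{q_j-p_j(\theta(\bm q))}{\sqrt{p_j(\theta(\bm q))}},
\qquad j=1,\dots,m.
\]
The smooth map $\bm\Psi$ vanishes at $\bm p_0$. By \eqref{grad}, its Jacobian
matrix there is
$\bm P_0^{-1/2}(\bm E_m-\bm p_0'\nabla\theta(\bm p_0)^T)=\bm Q$. Hence
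\eqref{freq} gives
\begin{equation}\label{lin}
\hat\chi_n^2=|\bm Q\bm Z_n+\bm Q\bm s|^2+o_P(1).
\end{equation}

\medskip
{\bf The limit law.} The unit vector $\bm\kappa=\bm P_0^{-1/2}\bm p_0$ is
orthogonal to $\bm\alpha_0$, since $\sum_jp_j'(\theta_0)=0$. The covariance
matrix of $\bm Q\bm Z$ is therefore
$\bm E_m-\bm\alpha_0\bm\alpha_0^T-\bm\kappa\bm\kappa^T$. In other words,
$\bm Q\bm Z$ is a standard normal vector in the $(m-2)$-dimensional space
orthogonal to $\bm\alpha_0$ and $\bm\kappa$. The vector $\bm Q\bm s$ lies in
this space. Indeed, $\bm\alpha_0^T\bm Q=\bm0$ and $\bm\kappa^T\bm Q=(1,\dots,1)$,
while the coordinates of $\bm s$ sum to zero, because $\bm s$ is a linear
combination of differences of probability vectors. So
$|\bm Q\bm Z+\bm Q\bm s|^2$ has d.f.\ $F_{m-2}(\cdot,|\bm Q\bm s|^2)$, and
$|\bm Q\bm s|^2=\hat\lambda^2(\rho,\gamma,\Pi)$.

Suppose that \eqref{main} fails. Then the supremum over $x$ stays away from
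zero along some sequence of triples $(n,\rho,\gamma)$ with $n\to\infty$. By
compactness we may assume that $(\rho,\gamma)$ converges, so that $\bm s$ tends
to some $\bm s_*$. Along this sequence $F_{m-2}(\cdot,|\bm Q\bm s|^2)$ converges
weakly to $F_{m-2}(\cdot,|\bm Q\bm s_*|^2)$. So does the d.f.\ of
$\hat\chi_n^2$, by \eqref{lin} and Slutsky's lemma. The limit is continuous
because $m>2$, and weak convergence to a continuous d.f.\ is uniform in $x$
(P\'olya's theorem). This contradiction proves Theorem~\ref{T2}.

\end{document}
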